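\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Noise Level Estimation with Non-Gaussian Noise]{Noise Level Estimation for Matrices with Non-Gaussian Noise: Faster Rates and a Planted Clique Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of $\sigma$ from one $m\times n$ matrix $X=M+\sigma A$. Here $m\asymp n$, the entries of $A$ are i.i.d., standardized and sub-exponential, and $M$ is only known to satisfy $\|M\|_*\le\rho\sigma n^{3/2}$, with $1/n\le\rho\le m/n$. All rates are up to logarithmic factors. For normal noise the best relative error is $\rho$. We show that for every other known noise law it is at most $\rho^2+\rho n^{-1/4}+n^{-1}$, and that this is the minimax rate for a class of laws containing the Laplace and logistic laws. It is also the minimax rate for each even cumulant of order at least four when the law is unknown. For signals of rank at most $\rho n$ we obtain the upper bound $\rho^2+n^{-1}$. Our estimators use exhaustive search. Under the planted clique conjecture, for square matrices with $\rho$ a fixed power of $n$, we exhibit a fixed non-normal law for which no polynomial time estimator improves on $\rho$ by a power of $n$.
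\end{abstract}
\maketitle

\section{Introduction}
Suppose that we see a single $m\times n$ matrix $X=M+\sigma A$. The signal $M$ is deterministic and unknown, the entries of $A$ are i.i.d.\ with a law $F$ of mean zero and variance one, and the noise level $\sigma>0$ is unknown. Singular value thresholding rules \cite{USVT,Gavish} need $\sigma$, and so does any attempt to say how much of $\|X\|_F^2$ is signal. We ask how well $\sigma$ can be estimated when neither the rank nor the entries of $M$ are bounded. In this section $m\asymp n$, logarithms are ignored, the error of $\hat\sigma$ is the root mean square of $\hat\sigma/\sigma-1$, and the size of the signal is measured through its nuclear norm by
\[
\rho=\frac{\|M\|_*}{\sigma n^{3/2}}.
\]

For signals of fixed rank, Kritchman and Nadler \cite{Nadler} and Gavish and Donoho \cite{Gavish} estimate $\sigma$ from the singular values of $X$, the latter by their median. Azadkia \cite{Azadkia}, whose paper is our starting point, studied the median for arbitrary rank and arbitrary sub-Gaussian $F$, and gave the error bound $\rho\sqrt n+n^{-1/2+o(1)}$. For normal $F$, Chatterjee \cite[Theorem 3.1]{Chatterjee} obtained $\rho+n^{-1}$ from the nuclear norm of $X$. This is the best published bound that we know in this setting. Minimax rates for the noise level have been found in other models, such as sparse vectors \cite{Kotekal} and random signals with a known law \cite{Shen}. Non-normality of the noise has been exploited for estimating $M$ itself \cite{Montanari}.

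The limiting distribution of the singular values does not depend on $F$, which suggests that $F$ should not affect the rate. In this paper we show that it does. Among sub-exponential laws, the normal law is the only one for which the error $\rho$ cannot be improved by a power of $n$. For every other known law one can attain
\begin{equation}\label{rate}
\rho^2+\rho n^{-1/4}+n^{-1},
\end{equation}
and for Laplace or logistic noise all three terms are necessary. The estimator needs only a tail bound and one non-zero even cumulant of $F$ of order at least four, for instance the excess kurtosis. When $F$ is unknown, \eqref{rate} is the minimax rate for each such cumulant of the noise. We also show that, under the planted clique conjecture, the improvement is not available in polynomial time for a certain fixed law.

The closest idea comes from causal inference. Mackey, Syrgkanis and Zadik \cite{Mackey} and Jin, Mackey and Syrgkanis \cite{Jin} found that normal noise is the hardest case in partially linear models. In \cite{Jin} it is shown that the $q$th cumulant of the residuals is accurate to order $q$ in the $L^q$ error of a given fit. In our problem such a fit is not given, and the main work is to produce it. We show that, outside a few unknown rows and columns, $M$ can be estimated with a truncated mean \emph{fourth} power error of $\rho^2+n^{-1}$. The first term is the square of the usual mean squared error $\rho$.

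Section~\ref{main} states the results. Section~\ref{examples} treats two examples. All proofs are in Section~\ref{proofs}, where the tools that we borrow are credited as they are used.

\section{Set up and Main Results}\label{main}

\subsection{Definitions and Notation}
Fix $\gamma\in(0,1]$ and $K\ge2$, and let $\gamma n\le m\le n$. Let $\cF_K$ be the set of laws $F$ such that $\epsilon\sim F$ has mean zero, variance one and $\ee e^{|\epsilon|/K}\le2$. We write $\kappa_q(F)$ for the $q$th cumulant, $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ for singular values, and $\|X\|=\lambda_1(X)$. The notation $x\lesssim y$ means that $x\le C(\log n)^Cy$ for all large $n$. Here $C$ may depend on $\gamma$, $K$, $q$ and, when one noise law is fixed, on that law.

For an integer $1\le r\le m$, put $\rho=r/n$. We use two parameter sets, each with its own rate:
\begin{align*}
\cN&=\{(M,\sigma):\|M\|_*\le r\sigma\sqrt n\}, & \psi_{\cN}&=\rho^2+\rho n^{-1/4}+n^{-1},\\
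\cR&=\{(M,\sigma):\rank M\le r\}, & \psi_{\cR}&=\rho^2+n^{-1}.
\end{align*}
In both, $\sigma$ ranges over $(0,\infty)$. Estimators may be randomized and may depend on $r$. For $\Theta\in\{\cN,\cR\}$ let
\[
\err(\hat\sigma;F,\Theta)=\sup_{(M,\sigma)\in\Theta}\big(\ee(\hat\sigma/\sigma-1)^2\big)^{1/2}.
\]

\begin{definition}
An \emph{$s$-cross} is a set of entries formed by at most $s$ rows and at most $s$ columns. A matrix belongs to $\cD(H)$ if, for every $k$, any $k$ of its rows and any $k$ of its columns form a matrix of nuclear norm at most $\sqrt{Hk}$. It belongs to $\cD(H,s)$ if it agrees with a member of $\cD(H)$ outside some $s$-cross.
\end{definition}

\subsection{Estimation of $\sigma$}
Our estimator has the following steps. They are specified in Section~\ref{proofs}.
\begin{enumerate}
\item Rescale $X$ by a rough estimate of $\sigma$, and subtract rows in pairs to make the noise symmetric.
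\item Fit the signal on a random part of the entries, aiming at a small fourth power error.
\item Estimate a cumulant from the residuals on the other entries, with averages that resist a few arbitrary rows and columns.
\end{enumerate}

\begin{theorem}\label{upper}
Let $q\ge4$ be even and $\Theta\in\{\cN,\cR\}$. There is an estimator $\hat\kappa$, not depending on $F$, such that for all $F\in\cF_K$ and $(M,\sigma)\in\Theta$,
\[
\Big(\ee\big(\hat\kappa-\sigma^q\kappa_q(F)\big)^2\Big)^{1/2}\lesssim\sigma^q\psi_\Theta .
\]
If $F\in\cF_K$ is not normal, then $\kappa_q(F)\ne0$ for some even $q\ge4$, and $\hat\sigma=|\hat\kappa/\kappa_q(F)|^{1/q}$ satisfies $\err(\hat\sigma;F,\Theta)\lesssim\psi_\Theta$.
\end{theorem}

No incoherence, eigenvalue gap or bound on the entries of $M$ is assumed, and $F$ need not have a density.

\subsection{Estimation of $M$ in the fourth power}
The next theorem supplies step (2). We write $e=(i,j)$ for the position of an entry.

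\begin{theorem}\label{fourth}
Let $Y=D+Z$ have at most $n$ rows and columns, where $D\in\cD(H,s)$, $1\le H\le n^3$ and $1\le s\le n$. Let the entries of $Z$ be i.i.d.\ and centered, with $\ee e^{|Z_e|/K}\le2$. Reveal each entry of $Y$ independently with probability $1/3$. There is an estimator $\hat D$, based on $H$, $s$ and the revealed entries, with the following property. For any fixed $C_*$, with probability at least $1-n^{-C_*}$ there is a $(Cs\log n)$-cross $L$ for which
\[
\sum_{e\notin L}\min\{1,|\hat D_e-D_e|^4\}\lesssim H+s .
\]
The constants may depend on $C_*$.
\end{theorem}

We will see that $\|M\|_*\le R$ implies $M\in\cD(R^2/s,s)$ for every $s$. Take $\sigma=1$ and $s=\lfloor n/\log^2n\rfloor$. Then over $\cN$ the truncated mean fourth power error is $\lesssim\rho^2+n^{-1}$ outside $o(n)$ rows and columns.

\subsection{Lower bounds}

\begin{definition}\label{regular}
A law $F$ with density $f$ is \emph{regular} if the following hold.
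\begin{enumerate}
\item[(i)] It is self-decomposable: for $\epsilon\sim F$ and every $\sigma\ge1$ there is an independent variable $\xi_\sigma$ such that $\epsilon+\xi_\sigma$ has the law of $\sigma\epsilon$.
\item[(ii)] The function $w\mapsto f_w(x)=e^{-w}f(e^{-w}x)$ extends analytically to a complex disc around $0$ that does not depend on $x$, and $\int|f_w(x)|\,dx\le1+C|w|^2$ on this disc.
\end{enumerate}
\end{definition}

\begin{theorem}\label{lower}
\textup{(a)} If $F\in\cF_K$ is regular, then every estimator satisfies
\[
\err(\hat\sigma;F,\cN)\gtrsim\rho^2+\rho n^{-1/4}+n^{-1},\qquad
\err(\hat\sigma;F,\cR)\gtrsim\rho n^{-1/2}+n^{-1}.
\]
\textup{(b)} If $F$ is normal, then every estimator satisfies $\err(\hat\sigma;F,\Theta)\gtrsim\rho$ for $\Theta\in\{\cN,\cR\}$.
\end{theorem}

Thus $\psi_\cN$ is the minimax rate for $\sigma$ over $\cN$ for every regular non-normal $F\in\cF_K$. The Laplace law is regular and has no vanishing even cumulant, so the bound on $\hat\kappa$ over $\cN$ and $\cF_K$ is optimal as well. Part (b) is included for comparison. It also shows that some knowledge of $F$ is needed to beat $\rho$.

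Over $\cR$, for the same regular laws, the parametric rate $n^{-1}$ is attainable exactly when $r\lesssim\sqrt n$. For larger ranks our two bounds over $\cR$ do not match, and we leave that rate open.

\subsection{Polynomial time estimators}
The \emph{planted clique conjecture} is the following statement. Fix $\eta\in(0,1/2)$. Compare the random graph $G(N,1/2)$ with the same graph after a clique is added on $\lfloor N^{1/2-\eta}\rfloor$ random vertices. Then the acceptance probabilities of any randomized polynomial time algorithm on these two inputs differ by $o(1)$. In parts (b) and (c) below, an algorithm reads polynomially many digits of each entry of $X$.

Let $F_*$ be the law with characteristic function
\begin{equation}\label{Fstar}
t\mapsto\exp\Big(-\frac{t^2}4+\int_{-1}^1(\cos tx-1)\frac{dx}{2|x|}\Big).
\end{equation}
It has mean zero, variance one, all exponential moments, and $\kappa_4(F_*)=1/4$.

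\begin{theorem}\label{comp}
Let $\Theta\in\{\cN,\cR\}$.
\begin{enumerate}
\item[(a)] Theorem~\ref{upper} holds, with $\rho$ in place of $\psi_\Theta$, for an estimator that uses polynomially many elementary operations and singular value decompositions.
\end{enumerate}
Now assume the planted clique conjecture. Let $m=n$ and $r=\lfloor n^\alpha\rfloor$, and fix $\alpha\in(0,1)$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(b)] Every polynomial time estimator has $\err(\hat\sigma;F_*,\Theta)\ge\rho n^{-\delta}$ for all large $n$.
\item[(c)] Consider testing that $F$ is normal against $F\in\cF_K$, $\kappa_4(F)\ge\rho n^{-\delta}$. For every polynomial time test, the two maximal error probabilities over $\Theta$ add up to at least $1-o(1)$.
\end{enumerate}
\end{theorem}

In the setting of (b), Theorem~\ref{upper} gives an error $\lesssim\rho n^{-\min\{\alpha,1-\alpha,1/4\}}$. So the gap is a power of $n$ for every $\alpha$. We do not claim such a gap for every non-normal law.

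\section{Examples}\label{examples}
We check that the Laplace and logistic laws are regular. Write $e^{-w}=b(1+i\beta)$ with $b>0$, so that $|\beta|=|\tan\operatorname{Im}w|$.

The standardized Laplace law belongs to $\cF_2$ and has characteristic function $\phi(t)=(1+t^2/2)^{-1}$. The ratio $\phi(\sigma t)/\phi(t)=\sigma^{-2}+(1-\sigma^{-2})\phi(\sigma t)$ is a characteristic function, which gives (i). Also $\int|f_w|=\sqrt{1+\beta^2}$, which gives (ii).

The logistic law is an infinite convolution of Laplace laws, because $\pi t/\sinh\pi t=\prod_{k\ge1}(1+t^2/k^2)^{-1}$. This gives (i). Its density is a rescaling of $\cosh^{-2}$, and
\[
|\cosh(y+i\beta y)|^2=\cosh^2y-\sin^2\beta y\ge(1-\beta^2)\cosh^2y.
\]
Hence $\int|f_w|\le\sqrt{1+\beta^2}/(1-\beta^2)$, which gives (ii).

The table shows the resulting minimax errors, up to logarithms, at three signal sizes.
\[
\begin{array}{l|ccc}
\text{bound on }\|M\|_*/\sigma & n^{3/4} & n & n^{5/4}\\ \hline
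\text{normal noise} & n^{-3/4} & n^{-1/2} & n^{-1/4}\\
\text{Laplace or logistic noise} & n^{-1} & n^{-3/4} & n^{-1/2}
\end{array}
\]

\section{Proofs}\label{proofs}
Throughout, $n$ is large, and $c$ and $C$ are positive constants whose values vary. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-n^{-C_*}$ for any prescribed $C_*$, with the other constants depending on $C_*$. We write $\cL(\cdot)$ for the law of a random element and $\|\cdot\|_1$ for the total variation norm of a signed measure.

Let $Z$ have at most $n$ rows and columns and i.i.d.\ centered entries of bounded sub-exponential norm. Then w.h.p.\ $\max_e|Z_e|\le C\log n$ and $\|Z\|\le C\sqrt n$. The second bound follows by truncation from Lata\l a's estimate \cite{Latala} and Talagrand's concentration inequality for convex functions. We use both facts without comment. The lemmas are stated and proved in Section~\ref{lemmas}.

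\subsection{Proof of Theorem~\ref{upper}}
\begin{proof}
If $r>n/\log^4n$, then $\psi_\Theta\gtrsim1$ and we take $\hat\kappa=0$. So assume $r\le n/\log^4n$.

\emph{Step 1: scale and symmetry.} W.h.p.\ $\|A\|\le C\sqrt n$ and $\|A\|_F^2\ge mn/2$. With $k=\lfloor cn\rfloor$ for a small $c$, these imply $\lambda_{3k}(A)\ge\sqrt n/2$. In both parameter sets $\lambda_{k+1}(M)\le\sigma\sqrt n/4$. By Weyl's inequalities,
\begin{equation}\label{pilot}
\sigma\sqrt n/4\le\lambda_{2k}(X)\le\sigma\sqrt n/4+\sigma\|A\|,
\end{equation}
where the first inequality holds w.h.p.\ and the second always. Let $\tau$ be the largest integer power of two not exceeding $\lambda_{2k}(X)/\sqrt n$. If $\lambda_{2k}(X)=0$, we output $0$. W.h.p.\ $\tau$ is one of a bounded number of deterministic values in $[\sigma/8,C\sigma]$. By a union bound we may treat $\tau$ as deterministic in all statements that hold w.h.p.

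Subtract row $2i-1$ of $X/\tau$ from row $2i$, for each $i\le m/2$. This gives $Y'=M'+Z$. The entries of $Z$ are i.i.d.\ and symmetric, with $\ee e^{|Z_e|/(16K)}\le2$. Their $q$th cumulant is
\[
\kappa=2(\sigma/\tau)^q\kappa_q(F).
\]
Moreover, either $\rank M'\le r$ or $\|M'\|_*\le R:=12r\sqrt n$.

It suffices to estimate $\kappa$ with error $\lesssim\psi_\Theta$ w.h.p. Indeed, we then clip the estimate to a fixed interval containing $\kappa$ and multiply it by $\tau^q/2$. By \eqref{pilot}, the result $\hat\kappa$ always satisfies $|\hat\kappa|\le C\sigma^q(1+\|A\|/\sqrt n)^q$. So the exceptional event is negligible by the Cauchy--Schwarz inequality.

\emph{Step 2: reduction to $\cD(H,s)$.} We produce $Y=D+Z$ with at least $cn$ rows and columns and with $D\in\cD(H,s)$, where $1\le s\le n/\log^2n$ and
\begin{equation}\label{Psi}
\Psi:=\frac H{n^2}+\frac s{n^{3/2}}+\frac1n\lesssim\psi_\Theta .
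\end{equation}

For $\Theta=\cN$ take $Y=Y'$. Write $M'=UV^T$ with $\|U\|_F^2=\|V\|_F^2\le R$, and set the $s$ longest rows of $U$ and of $V$ to zero. This changes the product only on an $s$-cross. All rows of the new factors have squared length at most $R/s$. Since $\|PQ^T\|_*\le\|P\|_F\|Q\|_F$, any $k$ rows or $k$ columns of the new product have nuclear norm at most $\sqrt{kR/s}\,\sqrt R$. Thus $M'\in\cD(R^2/s,s)$. The choice $s=\lfloor\min\{rn^{1/4},n/\log^2n\}\rfloor$ gives \eqref{Psi}.

For $\Theta=\cR$ apply Lemma~\ref{ranklemma}, condition on its output, and take $Y=(Y'-\hat M)_{IJ}$. Then $H\lesssim r^2+r\sqrt n$ and $s\le Cr\log n$. This gives \eqref{Psi}, because $rn^{-3/2}\le\rho^2+n^{-1}$.

\emph{Step 3: the cumulant.} Assign the entries independently and uniformly to three sets $\Omega_0,\Omega_1,\Omega_2$. W.h.p.\ each has at least $cn^2$ elements. Compute $\hat D$ from $\Omega_0$ by Theorem~\ref{fourth}, and put $x_e=D_e-\hat D_e$. Condition on the partition and on the noise in $\Omega_0$. W.h.p.\ there is then a fixed $(Cs\log n)$-cross $L$ with
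\begin{equation}\label{resid}
\sum_{e\notin L}\min\{1,x_e^4\}\lesssim n^2\Psi,\qquad
\sum_{e\notin L}\min\{1,x_e^2\}\lesssim n^2\sqrt\Psi .
\end{equation}
The second bound follows from the first by Cauchy--Schwarz. Outside $\Omega_0$ the residuals $Y_e-\hat D_e=Z_e+x_e$ are independent.

Let $\mu(x)$ be the vector of moments of $Z_e+x$ of orders $2,4,\dots,q$, and let $\mu=\mu(0)$. Let $g$ be the polynomial that gives the $q$th cumulant of a symmetric law in terms of these moments. By symmetry, $\mu(x)$ is also the moment vector of $Z_e+\zeta x$ for an independent random sign $\zeta$. Cumulants add and $q\ge4$, so for $|x|\le1$,
\begin{equation}\label{orth}
|\mu(x)-\mu|\le Cx^2,\qquad |g(\mu(x))-\kappa|\le Cx^4 .
\end{equation}
Put $h(y)=(\bar y^2,\bar y^4,\dots,\bar y^q)$, where $\bar y=\min\{|y|,C\log n\}$. For $C$ large, $|\ee h(Z_e+x)-\mu(x)|\le1/n$ when $|x|\le1$. Since $|h|\lesssim1$, for all real $x$ we have
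\begin{equation}\label{hbias}
|\ee h(Z_e+x)-\mu|\lesssim\min\{1,x^2\}+1/n .
\end{equation}

Apply Lemma~\ref{robust} on $\Omega_1$ to each coordinate of $h(Y_e-\hat D_e)$, and project the result on a fixed bounded box that contains $\mu$. By \eqref{resid} and \eqref{hbias}, this gives $\tilde\mu$ with $|\tilde\mu-\mu|\lesssim\sqrt\Psi$ w.h.p. Condition also on the noise in $\Omega_1$, and for $e\in\Omega_2$ put
\[
V_e=g(\tilde\mu)+\nabla g(\tilde\mu)\cdot\big(h(Y_e-\hat D_e)-\tilde\mu\big).
\]
Then $|V_e|\lesssim1$. If $|x_e|\le1$, Taylor's formula gives
\[
|\ee V_e-g(\mu(x_e))|\le C|\mu(x_e)-\tilde\mu|^2+C/n.
\]
With \eqref{orth}, it follows that $|\ee V_e-\kappa|\lesssim\min\{1,x_e^4\}+\Psi$ for every $e\in\Omega_2$. By \eqref{resid}, Lemma~\ref{robust} applied to the $V_e$ estimates $\kappa$ with error $\lesssim\Psi$ w.h.p. This proves the first claim.

\emph{Step 4: the noise level.} Suppose that all even cumulants of $F$ of order at least four vanish. The difference of two independent variables with law $F$ then has no non-zero cumulant beyond the second. Its moment generating function is finite near zero, so it is normal. By Cram\'er's theorem $F$ is normal. Finally, $|x-1|\le|x^q-1|$ for $x\ge0$, so
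\[
|\hat\sigma/\sigma-1|\le\frac{|\hat\kappa-\sigma^q\kappa_q(F)|}{\sigma^q|\kappa_q(F)|}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{fourth}}
\begin{proof}
At each scale we run a tournament of tests in the manner of Birg\'e \cite{Birge}. We then combine the scales, entry by entry, by Lepski's method \cite{Lepski}.

Let $\Omega$ be the revealed set and fix $a\in[1/n,1]$. A \emph{candidate} is a pair $u=(G,L)$, where $G$ belongs to the net of Lemma~\ref{entropy} and $L$ is an $s$-cross. The number $N_a$ of candidates satisfies $\log N_a\lesssim H/a^2+s$. For two candidates put
\begin{align*}
\Delta(u,u')&=\{e\notin L\cup L':|G_e-G'_e|>4a\},\\
T(u,u')&=\sum_{e\in\Delta(u,u')\cap\Omega}\operatorname{sign}(G_e-G'_e)\Big(Y_e-\frac{G_e+G'_e}2\Big).
\end{align*}
Let $\hat u=(\hat G,\hat L)$ minimize
\[
\ell(u)=\max\{|\Delta(u,u')|:T(u,u')\le0\}.
\]

There is a candidate $u^*=(G^*,L^*)$ with $|G^*_e-D_e|\le a$ outside $L^*$. For every $u'$,
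\[
T(u^*,u')\ge\sum_{e\in\Delta(u^*,u')}\mathbf 1\{e\in\Omega\}\big(a+\operatorname{sign}(G^*_e-G'_e)Z_e\big).
\]
The summands are independent, with mean $a/3$ and bounded sub-exponential norm. By Bernstein's inequality, $T(u^*,u')\le0$ has probability at most $\exp(-ca^2|\Delta(u^*,u')|)$. A union bound gives, w.h.p.,
\[
\ell(u^*)\le Ca^{-2}(\log N_a+\log n)\lesssim(H+s)/a^4 .
\]
Since $T$ is antisymmetric, one of $T(\hat u,u^*)$ and $T(u^*,\hat u)$ is non-positive. Hence
\[
|\Delta(\hat u,u^*)|\le\max\{\ell(\hat u),\ell(u^*)\}=\ell(u^*).
\]
So the number of entries outside $\hat L\cup L^*$ with $|\hat G_e-D_e|>5a$ is $\lesssim(H+s)/a^4$.

Do this for $a_k=2^{-k}$, $0\le k\le\lfloor\log_2n\rfloor$, and call the outputs $\hat G^k$. Let $L$ be the union of the crosses $\hat L$ and $L^*$ over all scales. For each entry $e$, consider the intervals $[\hat G^k_e-5a_k,\hat G^k_e+5a_k]$. Take the longest initial sequence of them that has a common point, and let $\hat D_e$ be such a point.

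If every interval contains $D_e$, then $|\hat D_e-D_e|\le20/n$. If the first one that misses $D_e$ has index $k\ge1$, then $\hat D_e$ and $D_e$ both lie in interval $k-1$, so $|\hat D_e-D_e|\le20a_k$. In all cases, including $k=0$,
\[
\min\{1,|\hat D_e-D_e|^4\}\le(20/n)^4+\sum_k(20a_k)^4\,\mathbf 1\{|\hat G^k_e-D_e|>5a_k\}.
\]
Summing over $e\notin L$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
We use Le Cam's method in the following form. Let $M_0,M_1$ be random matrices independent of $A$, and let $1=\sigma_0<\sigma_1\le3$. Suppose that each $(M_i,\sigma_i)$ lies in $\Theta$ with probability at least $0.9$, and that
\[
\|\cL(M_0+A)-\cL(M_1+\sigma_1A)\|_1\le1/2.
\]
Then $\err(\hat\sigma;F,\Theta)\ge c(\sigma_1-1)$ for every estimator.

\emph{The term $n^{-1}$.} By Definition~\ref{regular}(ii), $\|f_w^{\otimes mn}\|_1\le C$ for complex $|w|\le1/n$. Cauchy's estimates give $\|f_w^{\otimes mn}-f^{\otimes mn}\|_1\le Cn|w|$ for $|w|\le1/(2n)$. Take $M_0=M_1=0$ and $\sigma_1=e^{c/n}$.

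\emph{The term $\rho^2$ for $\cN$.} The variable $\xi_\sigma$ has mean zero and variance $\sigma^2-1$. Let $\sigma_1^2=1+\rho^2/100$ and $M_1=0$, and let the entries of $M_0$ be i.i.d.\ copies of $\xi_{\sigma_1}$. The two laws of the data coincide. Also
\[
\ee\|M_0\|_*\le\sqrt m\,\ee\|M_0\|_F\le r\sqrt n/10,
\]
so Markov's inequality applies.

\emph{The terms linear in $\rho$.} We slightly inflate the noise in some rows. The resulting problem resembles the one-sided contamination model of \cite{Carpentier}. Let $P$ be the law of a row of $A$, and let $g\in\mathbb R$ act on rows by $x\mapsto e^gx$. Let $Q_\theta$ and $R_\theta$ both be the point mass at $\theta/\sqrt n$. Then $Q_\theta*P$ has density $f_{\theta/\sqrt n}^{\otimes n}$, whose norm is at most $C$ for complex $|\theta|\le1$. By Cauchy's estimates, Lemma~\ref{imitate} applies with $j=1$. For $T\le1/\Lambda$, take the variables $g_\pm\ge0$ that it provides, and put $\sigma_1=e^{T/\sqrt n}$.

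Build the rows of $M_0$ independently: draw $g_+$, and fill the row with i.i.d.\ copies of $\xi_{\exp(g_+)}$. Build $M_1/\sigma_1$ in the same way from $g_-$. The rows of $M_0+A$ have law $\cL(g_+)*P$, and those of $M_1+\sigma_1A$ have law $\cL(g_-)*R_T*P$. So the two laws of the data are within $n^{-2}$.

We have $2g_\pm\le N/\sqrt n$, where $N$ is Poisson with mean at most $T\Lambda\le1$. Therefore
\[
\ee\sqrt{e^{2g_\pm}-1}\le n^{-1/4}\,\ee(e^N-1)\le Cn^{-1/4}T\Lambda.
\]
A row of the signal vanishes when $N=0$, and the nuclear norm is at most the sum of the lengths of the rows. Hence
\[
\ee\rank M_i\le nT\Lambda,\qquad \ee\|M_i\|_*\le C\sigma_in^{5/4}T\Lambda .
\]
For $\cR$ take $T\Lambda=\rho/10$, which gives $\sigma_1-1\gtrsim\rho n^{-1/2}$. For $\cN$ and $r\le n^{3/4}$ take $T\Lambda=crn^{-3/4}$, which gives $\sigma_1-1\gtrsim\rho n^{-1/4}$. If $r>n^{3/4}$, then $\rho n^{-1/4}\le\rho^2$. This proves (a).

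\emph{Normal noise.} Let $P=\cL(A)$, and let matrices act by addition. Let $W=uv^T/(2\sqrt n)$, where $u$ and $v$ are independent vectors of random signs, and let $Q_\theta=\cL(\theta W)$. The density of $Q_\theta*P$ with respect to $P$ is
\[
\ell_\theta(A)=\ee_W\exp\big(\theta\langle W,A\rangle-\theta^2\|W\|_F^2/2\big).
\]
For complex $|\theta|=1$ and an independent copy $W'$,
\[
\ee|\ell_\theta(A)|^2=\ee e^{\langle W,W'\rangle}\le\ee e^{\langle u,u'\rangle^2/(32n)}\le2 .
\]
So all Taylor coefficients of $\ell_\theta$ have norm at most $2$ in $L^1(P)$. The coefficient of $\theta^2$ is $(\|A\|_F^2-mn)/(8n)$. This is also the derivative at $t=0$ of the density of $R_t*P$, where $R_t$ has i.i.d.\ $N(0,t/(4n))$ entries.

By Lemma~\ref{imitate} with $j=2$, for each $T\le n$ there are $M_0,M_1$ with
\begin{equation}\label{gauss}
\big\|\cL(M_0+A)-\cL\big(M_1+\sqrt{1+T/(4n)}\,A\big)\big\|_1\le n^{-3}.
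\end{equation}
Each is a sum of matrices of rank at most one and norm at most $\sqrt n$, and the expected number of terms is at most $T\Lambda$. Taking $T\Lambda=r/10$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{comp}}
\begin{proof}
\emph{Part (a).} Begin as in the proof of Theorem~\ref{upper}, through Step 1. It suffices to find a fit and a set of at least $cn^2$ unused entries on which its errors $x_e$ satisfy $\sum\min\{1,x_e^2\}\lesssim rn$ w.h.p. Indeed, by \eqref{hbias} and Hoeffding's inequality, the average of $h$ over those residuals then estimates $\mu$ with error $\lesssim\rho$. We project it on the box and apply $g$.

For $\cR$, Lemma~\ref{ranklemma} provides the fit. For $\cN$, let $\ell(y)=\sqrt{1+y^2}$. Minimize $\sum_{e\in\Omega_0}\ell(Y'_e-G_e)$ over $\|G\|_*\le R$, to within $1$, by projected gradient descent. The functions
\[
\phi_e(x)=\mathbf 1\{e\in\Omega_0\}\big(\ell(Z_e+x)-\ell(Z_e)\big)
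\]
are independent and $1$-Lipschitz, and they vanish at $0$. Their common mean is even and convex, with second derivative at least $c$ on $[-1,1]$. Hence the errors of the fit satisfy
\[
c\sum_e\min\{1,x_e^2\}\le1+\sup_{\|B\|_*\le2R}\Big|\sum_e\big(\phi_e(B_e)-\ee\phi_e(B_e)\big)\Big| .
\]
By symmetrization and contraction \cite[Theorem 4.12]{Ledoux}, the $L^p$ norm of the supremum is at most $CR$ times that of the operator norm of a random sign matrix. For $p\le n$ this is at most $CR\sqrt n$. So the supremum is at most $Crn$ w.h.p.

\emph{An equivalence relation.} For laws $G,G'$ on $\mathbb R$, which may depend on $n$, let $A_G,A_{G'}$ be $n\times n$ matrices with i.i.d.\ entries from these laws. Write $G\approx G'$ if there are efficiently samplable random matrices $M,M'$, independent of the noise, with two properties.
\begin{itemize}
\item Each is a sum of matrices of rank at most one and norm at most $\sqrt n$, and the expected number of terms is $o(r)$.
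\item The acceptance probabilities of any polynomial time test on $M+A_G$ and on $M'+A_{G'}$ differ by $o(1)$.
\end{itemize}
With probability $1-o(1)$, such signals satisfy the constraints of both $\cN$ and $\cR$ for every $\sigma\ge1$. A test may add an independent samplable matrix to its input. So $\approx$ is transitive, and it is preserved when both laws are convolved with the same samplable law.

All the laws sampled below are explicit, and the samples are added to variables with Lipschitz densities. They can be generated in polynomial time so that the law of the data changes by at most $n^{-C_*}$. We ignore this error; see \cite{Ma} for such discretizations.

Let $\CP(\nu)$ be the compound Poisson law with L\'evy measure $\nu$. Call $a\in[-1,1]$ \emph{admissible} for a density $f$ if
\[
\int\big(f(x-a)-\tfrac32f(x)\big)_+\,dx\le n^{-20}.
\]

\emph{Part (c).} The shift $a=1/\log n$ is admissible for the standard normal density. With $t=\rho n^{-\delta/2}$, Lemma~\ref{clique} gives $N(0,1)\approx N(0,1)*\cL(aN)$, where $N$ is Poisson with mean $t$. Move the mean $at$ into the signal, at the cost of one matrix of rank one and norm $atn\le r$. The standardized noise then belongs to $\cF_2$, and its fourth cumulant is $a^4t/(1+a^2t)^2\ge\rho n^{-\delta}$.

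\emph{Part (b).} Let $\sigma=1+\rho n^{-\delta/2}$, and let $F_\sigma$ be the law of $\sigma\epsilon$ for $\epsilon\sim F_*$. An estimator with error below $\rho n^{-\delta}$ would distinguish the noise levels $1$ and $\sigma$ with probability $1-o(1)$. So it suffices to show that $F_*\approx F_\sigma$. By \eqref{Fstar},
\[
F_\sigma=F'*\CP(\nu),\qquad F'=F_**N\big(0,\tfrac12(\sigma^2-1)\big),\qquad \nu(dx)=\frac{\mathbf 1\{1<|x|\le\sigma\}}{2|x|}\,dx .
\]
The law $F_*$ has the convolution factor $N(0,1/2)$, whose density we denote by $\varphi$. Hence \eqref{gauss}, rescaled and with $T=4n(\sigma^2-1)$, gives $F_*\approx F'$.

The jumps of $\nu$ are too large for Lemma~\ref{admissible}, so we replace them by a signed combination of small ones. Let $a_0=1/(400\log\log n)$ and $d=\lceil20\log n/\log\log n\rceil$. Take $d+1$ equally spaced nodes from $-a_0$ to $a_0$, with Lagrange polynomials $\ell_i$. Let $\nu'$ give node $i$ the weight $\int\ell_i\,d\nu$. Then $\nu'$ and $\nu$ have the same moments of orders $0,\dots,d$. For $|x|\le2$,
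\[
\sum_i|\ell_i(x)|\le\sum_i\frac{3^d}{(2a_0/d)^d\,i!\,(d-i)!}\le(3e/a_0)^d=n^{o(1)} .
\]
So $\|\nu'\|_1\le\rho n^{-\delta/3}$. Since $\|\varphi^{(l)}\|_1\le2^{l/2}\sqrt{l!}$, Taylor expansion gives
\[
\|(\nu'-\nu)*\varphi\|_1\le(\|\nu'\|_1+\|\nu\|_1)\sum_{l>d}\frac{3^l}{\sqrt{l!}}\le n^{-9}.
\]
By \eqref{generator} below, $\CP(\nu'_+)*\varphi$ and $\CP(\nu+\nu'_-)*\varphi$ are within $n^{-9}$, which is negligible over $n^2$ entries.

Both $F'$ and $F_\sigma$ have the density $f$ of Lemma~\ref{admissible} as a convolution factor. Using Lemmas~\ref{clique} and~\ref{admissible} for the second and fourth relations, we get
\[
F_*\approx F'\approx F'*\CP(\nu'_+)\approx F_\sigma*\CP(\nu'_-)\approx F_\sigma .\qedhere
\]
\end{proof}

\subsection{Proofs of the lemmas}\label{lemmas}

\begin{lemma}\label{entropy}
Let $1\le H\le n^3$ and $1/n\le a\le1$. For matrices of a given size, with at most $n$ rows and columns, $\cD(H)$ has an $a$-net in the entrywise maximum norm whose cardinality has logarithm $\lesssim H/a^2$.
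\end{lemma}

\begin{proof}
Call a set $S$ of entries \emph{shattered} if there are levels $b_e$ such that, for every choice of signs $\zeta_e$, some $D\in\cD(H)$ has $\zeta_e(D_e-b_e)\ge a/4$ for all $e\in S$. We use a theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{Alon}; see also \cite[Theorem 12.8]{Anthony}. It says that a class of functions on $N$ points, bounded by $B\ge a$ and with no shattered set larger than $d$, has an $a$-net of log-cardinality at most $C(1+d)\log^2(2NB/a)$. Here $N\le n^2$ and $B=\sqrt H$. So it suffices to show that $|S|\lesssim H/a^2$ for every shattered $S$.

Averaging over random signs gives
\[
\frac{a|S|}4\le\ee\sup_{D\in\cD(H)}\sum_{e\in S}\zeta_eD_e .
\]
The \emph{degree} of a row or column is the number of elements of $S$ in it. Assign each $e\in S$ to its row or its column, whichever has the larger degree, and to its row in case of a tie. Group the elements according to whether they were assigned to a row or to a column, and according to the integer $k$ for which that degree lies in $[2^k,2^{k+1})$. There are at most $C\log n$ groups.

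A group with index $k$ is contained in at most $|S|2^{-k}$ rows, or in at most that many columns. The corresponding part of $D$ has nuclear norm at most $(H|S|2^{-k})^{1/2}$. The group has fewer than $2^{k+1}$ elements in every row and every column. By the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp}, its sign matrix has expected operator norm at most $C(2^k\log n)^{1/2}$. By duality, each group contributes at most $C(H|S|\log n)^{1/2}$. Hence $a|S|\lesssim(H|S|)^{1/2}$, as required.
\end{proof}

The next lemma is a two-way version of the resilience argument of \cite{Steinhardt}.

\begin{lemma}\label{robust}
Let $\Omega$ be a set of at least $cn^2$ entries of an array with at most $n$ rows and columns, and let $1\le s\le Cn/\log n$. Let $V_e$, $e\in\Omega$, be independent with $|V_e|\lesssim1$. Suppose that
\[
\sum_{e\in\Omega\setminus L^*}|\ee V_e-\theta|\le\eta n^2
\]
for some $s$-cross $L^*$. There is an estimator $\hat\theta$, depending only on $s$ and the $V_e$, such that w.h.p.\ $|\hat\theta-\theta|\lesssim\eta+sn^{-3/2}+n^{-1}$.
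\end{lemma}

\begin{proof}
With $L$ and $L'$ ranging over $s$-crosses, let $(\hat\theta,\hat L)$ minimize
\[
\Phi(\vartheta,L)=\max_{L'}\Big|\sum_{e\in\Omega\setminus(L\cup L')}(V_e-\vartheta)\Big| .
\]
By Hoeffding's inequality, the sum of $V_e-\ee V_e$ over $\Omega\setminus L^*$ has absolute value $\lesssim n$ w.h.p. The sum over $(\Omega\cap L')\setminus L^*$ has at most $2sn$ terms, and there are at most $(n+1)^{2s}$ choices of $L'$. So w.h.p.\ all these sums have absolute value $\lesssim s\sqrt n$. Therefore
\[
\Phi(\hat\theta,\hat L)\le\Phi(\theta,L^*)\lesssim\eta n^2+s\sqrt n+n.
\]
The set $\Omega\setminus(\hat L\cup L^*)$ occurs in both maxima and has at least $cn^2/2$ elements. Subtracting the two sums over this set gives the claim.
\end{proof}

The next lemma holds out a block, as in bi-cross-validation \cite{Owen}.

\begin{lemma}\label{ranklemma}
Let $Y'=M'+Z$ be as in Step 1 of the proof of Theorem~\ref{upper}, with $\rank M'\le r\le n/\log^4n$. With polynomially many elementary operations and singular value decompositions one can compute a matrix $\hat M$, a set $I$ of rows and a set $J$ of columns with the following properties. Conditionally on them, the entries of $Z_{IJ}$ are i.i.d.\ with their original law. W.h.p.\ $|I|,|J|\ge cn$, and $D=M'-\hat M$ satisfies
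\[
D_{IJ}\in\cD(H,s),\qquad \sum_{e\in I\times J}\min\{1,D_e^2\}\lesssim rn,
\]
for deterministic $H\lesssim r^2+r\sqrt n$ and $s\le Cr\log n$.
\end{lemma}

\begin{proof}
Split the rows into $I_1,I_2$ and the columns into $J_1,J_2$ by fair coin flips. The subscript $11$ denotes the block $I_1\times J_1$. Let $\hat V$ contain the top $r$ right singular vectors of the rows $I_1$ of $Y'$. Let $\hat U$ contain the top $r$ left singular vectors of the columns $J_1$ of $Y'$. Let $\hat U_1$ and $\hat V_1$ be their restrictions to $I_1$ and $J_1$. With $+$ denoting the pseudoinverse, put
\[
\hat M=\hat U\hat U_1^+\,Y'_{11}\,(\hat V\hat V_1^+)^T .
\]
Then $\hat M_{11}=\Pi Y'_{11}\Pi'$, where $\Pi$ and $\Pi'$ project on the ranges of $\hat U_1$ and $\hat V_1$.

The best rank $r$ approximation of the rows $I_1$ of $Y'$ is within $2\|Z\|$ of the same rows of $M'$. Hence $\|M'_{11}-M'_{11}\Pi'\|\le2\|Z\|$, and likewise $\|M'_{11}-\Pi M'_{11}\|\le2\|Z\|$. So $\|D_{11}\|\le5\|Z\|$. As $\rank D\le2r$, we get $\|D_{11}\|_F^2\le Crn$ w.h.p.

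The rows of $D$ lie in the space $\mathcal W$ spanned by the rows of $M'$ and the columns of $\hat V$. This space has dimension at most $2r$. It is determined by $I_1$ and the noise in the rows $I_1$.

We use the reweighting theorem of Cohen et al.\ \cite{Cohen}. It says that, for any matrix with $d$ columns and any $b>0$, the rows can be multiplied by weights $\omega_j\in[0,1]$, at most $d/b$ of which differ from $1$, so that all leverage scores are at most $b$. Apply it to a basis of $\mathcal W$ with $b=1/(C\log n)$, and let $J^*=\{j:\omega_j\ne1\}$. Since $J_1$ is independent of $\mathcal W$, the matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp} gives, w.h.p.,
\begin{equation}\label{extrap}
\sum_{j\notin J^*}w_j^2\le\sum_j\omega_j^2w_j^2\le4\sum_{j\in J_1}\omega_j^2w_j^2\le4\sum_{j\in J_1}w_j^2\qquad\text{for all }w\in\mathcal W .
\end{equation}
Here $|J^*|\le Cr\log n$. In the same way there is a set $I^*$ of at most $Cr\log n$ rows for which the analogue of \eqref{extrap} holds for every column of $D$.

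Put $d_i=\|D_{iJ_1}\|$. The column version of \eqref{extrap} gives $\sum_{i\notin I^*}d_i^2\le Crn$. Together with \eqref{extrap}, this shows that the squares of the entries of $D$ outside the cross formed by $I^*$ and $J^*$ add up to at most $Crn$. This proves the second claim, for any $I$ and $J$. It also shows that at least three quarters of the rows in $I_2$ have $d_i^2\le Cr$.

For $i\in I_2$, the vector $D_{iJ_1}$ lies in the restriction of $\mathcal W$ to $J_1$. Given the partitions, this space is independent of $Z_{iJ_1}$. Bernstein's inequality, applied along an orthonormal basis, gives $|\langle D_{iJ_1},Z_{iJ_1}\rangle|\lesssim d_i\sqrt r$ w.h.p. Put $v=|J_1|\,\ee Z_e^2$. By truncation and Hoeffding's inequality, $|\|Z_{iJ_1}\|^2-v|\lesssim\sqrt n$ w.h.p. So, for some $B\lesssim r+\sqrt n$ and all $i\in I_2$,
\[
\tfrac12d_i^2-B\le\|(Y'-\hat M)_{iJ_1}\|^2-v\le\tfrac32d_i^2+B .
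\]

Let $I$ consist of the $\lfloor|I_2|/2\rfloor$ rows of $I_2$ with the smallest residual norms $\|(Y'-\hat M)_{iJ_1}\|$. Then $d_i^2\lesssim r+\sqrt n$ for every $i\in I$. Choose $J\subset J_2$ in the same way. None of $\hat M$, $I$, $J$ uses the block $I_2\times J_2$.

Finally, set the rows $I^*$ and the columns $J^*$ of $D_{IJ}$ to zero. The result has rank at most $2r$. By \eqref{extrap} and its column version, all its rows and columns have squared length at most some $B'\lesssim r+\sqrt n$. So any $k$ of its rows or columns have nuclear norm at most $\sqrt{2rkB'}$, and we may take $H=2rB'$.
\end{proof}

The next lemma combines moment matching \cite{Cai} with a telescoping argument. Let a Euclidean space $\mathbb G$ act, as an additive group, on a sample space. We write $Q*P$ for the law of a sample from $P$ moved by an independent element of $\mathbb G$ with law $Q$.

\begin{lemma}\label{imitate}
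Let $j\in\{1,2\}$. Let $Q_\theta$, $0\le\theta\le1/2$, be laws on $\mathbb G$, and let $(R_t)$ be a convolution semigroup on $\mathbb G$. Suppose that $Q_\theta*P=\sum_{l\ge0}\theta^lB_l$ with $\|B_l\|_1\le C$, and that $(R_t*P-P)/t\to B_j$ in norm as $t\to0$. Put $\Lambda=C\log^5n$. For every $T\le n$ there are explicit random elements $g_\pm$ of $\mathbb G$ with
\[
\|\cL(g_+)*P-\cL(g_-)*R_T*P\|_1\le n^{-3}.
\]
Each is a sum of a Poisson number, of mean at most $T\Lambda$, of independent terms drawn from the laws $Q_\theta$.
\end{lemma}

\begin{proof}
For any laws $Q,Q'$ on $\mathbb G$,
\begin{equation}\label{telescope}
(Q^{*N}-Q'^{*N})*P=\sum_{l=1}^NQ^{*(l-1)}*Q'^{*(N-l)}*(Q-Q')*P .
\end{equation}
Convolution with a probability law does not increase the norm. Hence any two convolution semigroups $(S_t)$ and $(S'_t)$ satisfy
\begin{equation}\label{generator}
\|S_T*P-S'_T*P\|_1\le T\limsup_{t\to0}\frac1t\|S_t*P-S'_t*P\|_1 .
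\end{equation}

Let $d=\lceil10\log_2n\rceil$, and take the $d+1$ Chebyshev nodes of $[0,1/2]$. Let the signed measure $\pi$ give each node the coefficient of $\theta^j$ in its Lagrange polynomial. Then $\int\theta^l\,d\pi=\mathbf 1\{l=j\}$ for $0\le l\le d$. These Lagrange polynomials are bounded by $2$ on the interval, so Markov's inequality for derivatives of polynomials gives $\|\pi\|_1\le Cd^5\le\Lambda$. It follows that
\[
\Big\|\int Q_\theta*P\,d\pi-B_j\Big\|_1\le C\Lambda2^{-d}\le n^{-4}.
\]

Let $(Q^\pm_t)$ be the compound Poisson semigroups with L\'evy measures $\int Q_\theta\,d\pi_\pm$. Since $\int d\pi=0$, the quotient $(Q^+_t*P-Q^-_t*R_t*P)/t$ converges in norm to $\int Q_\theta*P\,d\pi-B_j$. Apply \eqref{generator}, and let $g_\pm$ have law $Q_T^\pm$.
\end{proof}

The next lemma is the computational counterpart of Lemma~\ref{imitate}. The passage from graphs to matrices follows Ma and Wu \cite{Ma}. The amplification of a small advantage by vertex resampling and hypercontractivity is an idea of Nagda and Raghavendra \cite{Nagda}. We prove the version that we need.

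\begin{lemma}\label{clique}
Assume the planted clique conjecture, and let $m=n$, $r=\lfloor n^\alpha\rfloor$ and $\alpha,\delta\in(0,1)$. Let $f$ be the standard normal density or the density of Lemma~\ref{admissible}. Let $\nu$ be an efficiently computable positive measure of mass $t\le\rho n^{-\delta}$, supported on at most $n$ shifts that are admissible for $f$. Then $f\approx f*\CP(\nu)$.
\end{lemma}

\begin{proof}
\emph{The signals.} We may assume $t>0$. Regard the rows and columns as $2n$ vertices. Put
\[
\eta=\delta/5,\qquad k=\lfloor(2n)^{1/2-\eta}\rfloor,\qquad \theta_0=n^{-\eta},\qquad d=\lceil8/\eta\rceil,\qquad \beta=\frac{k(k-1)}{2n(2n-1)}.
\]
To draw the matrix $W_\theta$, choose $k$ random vertices, keep each with probability $\theta$, and draw $a$ from $\nu/t$. Let $W_\theta$ equal $a$ where both the row and the column are kept, and $0$ elsewhere. It has rank at most one and norm at most $\sqrt n$.

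Let $\pi$ be the signed measure on $\{i\theta_0/d:0\le i\le d\}$ with $\int\theta^l\,d\pi=\theta_0^2\mathbf 1\{l=2\}$ for $0\le l\le d$. By scaling, $\|\pi\|_1$ depends only on $d$. Put $T=t/(\theta_0^2\beta)$, so that $T\le Crn^{-\eta}$. Let $M_\pm$ be compound Poisson matrices with L\'evy measures $T\int\cL(W_\theta)\,d\pi_\pm$. They have $o(r)$ terms on average.

Let $A$ have i.i.d.\ entries with density $f$, and let $E$ have i.i.d.\ entries with law $\CP(\nu)$. We must show that a polynomial time test $\chi_0$ cannot distinguish $M_++A$ from $M_-+E+A$.

\emph{Reduction to one jump.} Use \eqref{telescope} with $N=n^5$, where $Q$ and $Q'$ are the $N$th convolution roots of $\cL(M_+)$ and $\cL(M_-+E)$. Define a test $\chi$ as follows: choose $l\le N$ uniformly, add a sample from $Q^{*(l-1)}*Q'^{*(N-l)}$ to the input, and run $\chi_0$. With $\mathbf 1_e$ denoting the matrix unit at $e$, and $a$ drawn from $\nu/t$, put
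\[
p(\theta)=\ee\chi(W_\theta+A),\qquad \dot p=\sum_e\big(\ee\chi(a\mathbf 1_e+A)-\ee\chi(A)\big),\qquad \Delta=\int p\,d\pi-\theta_0^2\beta\dot p .
\]
The laws $Q$ and $Q'$ have jump intensity $O(n^2/N)$. Expanding them to first order shows that the difference of the acceptance probabilities of $\chi_0$ is $T\Delta+O(n^4/N)$. So it suffices to prove that $|\Delta|<n^{-2}$ for all large $n$.

\emph{From graphs to matrices.} For an admissible $a$, let $f_a$ be the density proportional to $\min\{f(\cdot-a),\frac32f\}$. Then $f_a\le2f$, and $f_a$ is within $2n^{-20}$ of $f(\cdot-a)$. Given a graph $G$ on $2n$ vertices, permute its vertices at random and draw $a$ from $\nu/t$. For each pair of a row and a column, draw an entry from $f_a$ if the edge is present and from $2f-f_a$ if it is absent. A fair random edge thus produces an entry with density $f$. Let $g(G)\in[0,1]$ be the probability that $\chi$ accepts the resulting matrix.

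Code the edges as $G_e=\pm1$, with $+1$ for a present edge. Expand $g=\sum_\Gamma\hat g(\Gamma)\prod_{e\in\Gamma}G_e$ over edge sets $\Gamma$, and let $v(\Gamma)$ be the number of vertices that $\Gamma$ touches. For a vertex set $V$, let $g_V$ be the average of $g$ over all edges not inside $V$. Let $g_\theta=\ee_Vg_V$, where $V$ contains each vertex independently with probability $\theta$. This operation multiplies $\hat g(\Gamma)$ by $\theta^{v(\Gamma)}$. Define
\[
S(G)=\int g_\theta(G)\,d\pi(\theta)-\theta_0^2\sum_e\hat g(\{e\})G_e .
\]
By Monte Carlo, $S(G)$ can be computed in polynomial time to within $n^{-4}$, with probability $1-o(1)$.

\emph{No clique.} By the choice of $\pi$, the coefficients of $S$ with $v(\Gamma)\le d$ vanish. The others are at most $C\theta_0^{d}|\hat g(\Gamma)|$ in absolute value. So $\ee S^2\le Cn^{-16}$ under $G(2n,1/2)$.

\emph{A planted clique.} Suppose that a clique of size $k$ is planted. Then $\ee g_\theta(G)=p(\theta)+O(n^{-18})$ and $\ee G_e=\beta$. The coefficient $\hat g(\{e\})$ is the change in the mean of $g$ under $G(2n,1/2)$ when $e$ is forced to be present. Hence $\sum_e\hat g(\{e\})=\dot p+O(n^{-18})$, and $\ee S=\Delta+O(n^{-18})$.

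Since $S$ is invariant under permutations of the vertices, we may fix the position of the clique. Regard $g_V$ as a function of the remaining edges, which are independent signs, and let $b_V(\Gamma)$ be its coefficients. Then $\sum_\Gamma b_V(\Gamma)^2\le1$, and $b_V(\Gamma)=0$ unless $V$ contains all vertices of $\Gamma$. By Cauchy--Schwarz,
\[
\sum_{v(\Gamma)>d}\big(\ee_Vb_V(\Gamma)\big)^2\le\sum_{v(\Gamma)>d}\theta^{v(\Gamma)}\,\ee_Vb_V(\Gamma)^2\le\theta_0^d\le n^{-8}.
\]
So $S=S_1+S_2$, where $S_1$ is a polynomial of degree at most $d^2$ in independent signs, $\ee S_1=\ee S$, and $\ee S_2^2\le Cn^{-8}$. Bonami's inequality \cite[Chapter 9]{ODonnell} says that $\ee S_1^4\le9^{d^2}(\ee S_1^2)^2$. By the Paley--Zygmund inequality, $|S_1|\ge|\ee S|/2$ with probability at least $9^{-d^2}/2$.

Suppose that $|\Delta|\ge n^{-2}$ for infinitely many $n$. Accept a graph when the computed value of $|S|$ exceeds $n^{-3}$. Along these $n$, the acceptance probability is bounded away from zero when a clique is planted, and it tends to zero otherwise. This contradicts the conjecture.
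\end{proof}

\begin{lemma}\label{admissible}
Let $\varphi$ be the density of $N(0,1/2)$, let $u$ be the uniform law on $[-1,1]$, and let $f=\varphi*\CP(u)$. Every $a$ with $|a|\le1/(400\log\log n)$ is admissible for $f$.
\end{lemma}

\begin{proof}
If $|x|\le20\log\log n$, then $\varphi(x-a)\le1.2\,\varphi(x)$. For larger $|x|$, put $j=\lceil2|x|\rceil$. With probability $4^{-j}$, each of $j$ uniform steps goes towards $x$ and has length at least $1/2$. The walk then ends within distance $1$ of $x$. So $\varphi*u^{*j}(x)\ge4^{-j}\varphi(1)$, and
\[
\varphi(x-a)\le e^{-x^2/2}\le(\log n)^{-2j}\,\varphi*u^{*j}(x).
\]
Therefore
\[
\varphi(\cdot-a)\le1.2\,\varphi+\sum_{j\ge1}(\log n)^{-2j}\,\varphi*u^{*j}.
\]
Convolve with $\CP(u)=\sum_kp_ku^{*k}$, where $p_k=e^{-1}/k!$. The coefficient of $\varphi*u^{*k}$ on the right becomes
\[
1.2\,p_k+\sum_{1\le j\le k}(\log n)^{-2j}p_{k-j}.
\]
Since $p_{k-j}\le k^jp_k$, this is at most $\frac32p_k$ when $k\le\log n$. When $k>\log n$, one of $j$ and $k-j$ exceeds $\frac12\log n$ in every term. So these remaining coefficients add up to at most $e^{-c\log n\log\log n}\le n^{-20}$.
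\end{proof}

\end{document}
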